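# $b$-bit Eigenvectors for $b$-th Root Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order optimizers pay for their speed with a stored matrix, and 4-bit Shampoo reduces this cost by quantizing the matrix's eigenvectors. We determine how much speed such a state can provide. Used as a fixed preconditioner, any state with $b$ bits per entry improves the worst-case condition number $\kappa$ by a factor of only $2^{O(b)}$. We show that quantized eigenvectors nevertheless change the exponent of $\kappa$. Given Hessian eigenvalues and eigenvectors of accuracy $2^{-b}$, preconditioned gradient descent with a scheduled spectral cutoff halves the distance to the minimizer in at most $6\kappa^{1/(b-4)}$ steps. The bound is dimension-free, needs no spectral gaps, and covers non-quadratic functions whose Hessians drift within the same tolerance. Every randomized algorithm needs $\frac12\kappa^{1/(b+3)}-1$ gradients on this class. We then show that a different allocation of $O(b)$ bits per entry solves every quadratic with $\exp(O(\lceil\sqrt{\log\kappa/b}\rceil))$ gradients per halving, which is optimal among tiled mixed-precision formats. A constant number of bits per entry therefore reduces the classical $\sqrt\kappa$ to $\kappa^{o(1)}$.

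## 1 Introduction

Minimizing a high-dimensional quadratic with condition number $\kappa$ takes order $\sqrt\kappa$ gradient evaluations [15]. With the exact Hessian in memory it takes one. Storing curvature matrices is expensive, however, even for structured methods such as Shampoo [11]. Quantizing the optimizer state [9] is a common way to lower the cost.

Wang, Zhou, Li and Huang [17] found that the choice of what to quantize matters. Rounding a positive definite matrix destroys its small eigenvalues. Rounding its eigenvectors and restoring their orthogonality gives every matrix power a small normwise error, whatever the condition number.

A small normwise error does not make a good preconditioner. Rotating a flat direction by an angle $\epsilon$ towards a steep one multiplies its curvature by about $1+\epsilon^2\kappa$. This leaves open whether a low-bit state can retain more than a constant-factor advantage over first-order methods as $\kappa$ grows.

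**Contributions:** We answer this question for strongly convex minimization with exact gradients. Table 1 summarizes the results.

Firstly, we prove that eigenvectors of accuracy $2^{-b}$ replace the square root of $\kappa$ by essentially its $b$-th root. The algorithm has no momentum or auxiliary iterate. It applies the stored inverse above a spectral cutoff, and moves the cutoff along the sequence $1,2,1,3,1,2,1,\dots$.

Secondly, we prove that this exponent is optimal up to an additive constant in $b$, among all algorithms with the same accuracy guarantee. If the matrix itself is stored to accuracy $2^{-b}$, every algorithm still needs order $2^{-b/2}\sqrt\kappa$ gradients. The two schemes compared in [17] thus have different complexity exponents.

Finally, we go beyond every fixed root of $\kappa$. We store very coarse eigenvectors and spend the remaining bits on a few diagonal blocks of the Schur complements. This gives $\kappa^{o(1)}$ complexity with $O(1)$ bits per entry.

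**Table 1.** Gradients needed to halve the error.

| Stored information | Upper bound | Lower bound |
|---|---|---|
| Matrix, accuracy $2^{-b}$ | $O(\sqrt\kappa)$, classical | $\Omega(2^{-b/2}\sqrt\kappa)$ |
| Eigenvalues, and eigenvectors of accuracy $2^{-b}$ | $6\kappa^{1/(b-4)}$ | $\frac12\kappa^{1/(b+3)}-1$, on the class of Section 3.1 |
| Coarse basis and pivots, $O(b)$ bits per entry | $\exp(O(\lceil\sqrt{\log\kappa/b}\rceil))$ | $\exp(\Omega(\sqrt{\log\kappa/b}))$, for tiled formats |

## 2 Preliminaries

This section fixes the computational model and the quantizer.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and PD for positive definite. For a matrix with positive eigenvalues, $\operatorname{cond}(A)$ is the ratio of the largest to the smallest. An index set used as a subscript selects coordinates. For an integer $t\ge1$, its *level* $\ell(t)$ is the number $j$ for which $t$ is an odd multiple of $2^{j-1}$.

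### 2.1 Minimization with a Stored State

An algorithm receives a stored state and a point $x_0\in\mathbb R^d$. It may query gradients of a strongly convex function $f$ with minimizer $x^*$. It *halves the error* if its output satisfies
$$\mathbb E\|\hat x-x^*\|^2\le\tfrac14\|x_0-x^*\|^2 .$$
Repeating it $\lceil\log_2(1/\delta)\rceil$ times gives relative error $\delta$.

We count stored bits and gradient queries, and arithmetic is exact. Our algorithms are deterministic once the state is stored. Our lower bounds allow randomization, arbitrary queries and unlimited working memory.

### 2.2 Quantization and Orthogonal Rectification

The following standard fact converts spectral accuracy into bits.

**Lemma 1.** *Let $X\in\mathbb R^{k\times k}$ satisfy $\|X\|\le1$, and let $0<\delta<1$. Round its entries independently and without bias to adjacent multiples of $\delta/(4\sqrt k)$. The result $\tilde X$ can be encoded with $\log_2(1/\delta)+O(1)$ bits per entry, and $\|\tilde X-X\|\le\delta$ with probability at least $1/2$. In that event, if $X$ is orthogonal, the orthogonal polar factor $V$ of $\tilde X$ satisfies $\|V-X\|\le2\delta$.*

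For $\delta\le1/2$, the polar factor is the limit of the Björck iteration [3] used in [17]. Hence $b+O(1)$ bits per entry describe an orthogonal matrix within $2^{-b}$ of a given eigenvector matrix.

## 3 Methodology

We first identify what eigenvector quantization preserves, and then give the two algorithms.

### 3.1 Measuring the Error in Damped Inverses

For PD matrices $H$ and $B$, define the *damped-inverse error*
$$\operatorname{DE}(H,B)=\sup_{\tau>0}\ \tau\,\big\|(H+\tau I)^{-1}-(B+\tau I)^{-1}\big\| .$$
This is a metric, and it is invariant under a common orthogonal change of basis. The next lemma is an analogue of Lemma 1 in [17].

**Lemma 2.** *If $\Lambda$ is diagonal and PD and $Z$ is invertible, then*
$$\operatorname{DE}(Z\Lambda Z^{\mathsf T},\Lambda)\le\max\{\|Z-I\|,\|Z^{-1}-I\|\}.$$
*In particular, $\operatorname{DE}(U\Lambda U^{\mathsf T},V\Lambda V^{\mathsf T})\le\|U-V\|$ for orthogonal $U,V$.*

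Let $\mathcal F(B,\epsilon)$ be the class of $C^2$ functions with PD Hessians such that
$$\operatorname{DE}(\nabla^2f(x),B)\le\epsilon\qquad\text{for all }x.$$
If $B=V\Lambda V^{\mathsf T}$ comes from quantizing the eigenvectors of $A$ to accuracy $\epsilon$, this class contains every quadratic with Hessian $A$. By the triangle inequality, the tolerance can also absorb rounding of the eigenvalues and rotation of the eigenvectors from point to point. The class imposes no condition on third derivatives.

### 3.2 Scheduling the Spectral Cutoff

A step along the flat stored directions disturbs the steep true directions. Errors in steep directions, in turn, corrupt the gradient along flat ones. We therefore clean up the steep directions before and after each flat step, and do so recursively.

> **Algorithm 1: Cutoff cycle**
>
> **Input:** $x$, $b\ge5$, and $B=V\operatorname{Diag}(\lambda_i)V^{\mathsf T}$ with $\operatorname{cond}(B)\le\kappa$.
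>
> 1. Set $R=2^{b-4}$, $M=\lfloor\log_R\kappa\rfloor+1$ and $\tau_j=\lambda_{\max}R^{-j}$.
> 2. For $t=1,\dots,2^M-1$, update
> $$x\leftarrow x-V\operatorname{Diag}\!\Big(\frac{\mathbf 1\{\lambda_i>\tau_{\ell(t)}\}}{\lambda_i}\Big)V^{\mathsf T}\nabla f(x).$$

### 3.3 Storing the Pivots

Uniform precision is not the best use of a bit budget. Let $A=U\Lambda U^{\mathsf T}$ have decreasingly ordered eigenvalues in $[1/\kappa,1]$, where $\kappa\ge2$. For $b\ge1$, put
$$m=\Big\lceil\sqrt{\log_2\kappa/b}\Big\rceil,\qquad R=\kappa^{1/m},\qquad\delta=2^{-14}R^{-2}.\tag{1}$$

Cut the indices into $m$ consecutive bands at the eigenvalue thresholds $R^{-1},\dots,R^{1-m}$, keeping empty bands. Cut again after every $\lceil d/m\rceil$ indices. This gives $M\le2m$ blocks of size at most $\lceil d/m\rceil$. Let $\mu_j$ be the upper endpoint of the band containing block $j$. Its eigenvalues lie in $[\mu_j/R,\mu_j]$, and $\mu_j/R\le\mu_{j+1}\le\mu_j$.

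Store an orthogonal $V$ with $\|V-U\|\le1/2$, and use its columns as coordinates. For a PD matrix $H$, let $H^{(j)}$ be the Schur complement left after eliminating blocks $1,\dots,j-1$. The *pivots* of $A$ are $S_j=A^{(j)}_{jj}$. Store matrices $D_j$ with
$$S_j\preceq D_j\preceq(1+\delta)S_j.\tag{2}$$
The pivots contain only an $O(1/m)$ fraction of the entries, so each of their entries can receive $O(bm)$ bits.

> **Algorithm 2: Pivot cycle $\mathcal W_j$**
>
> **Input:** $x$, the stored $V,D_1,\dots,D_M$, and an integer $q\ge1$.
>
> 1. If $j=0$, return.
> 2. Run $\mathcal W_{j-1}$ twice.
> 3. Repeat $q$ times: update block $j$ by $x_j\leftarrow x_j-D_j^{-1}\nabla_jf(x)$, then run $\mathcal W_{j-1}$ twice.

## 4 Theoretical Analysis

We begin with the limits of the two direct approaches, fixed preconditioning and rounding the matrix.

**Proposition 1.**

1. *Let $d$ be even and $\kappa\ge7$. For every set $\mathcal P$ of at most $2^{bd^2}$ PD matrices, some PD matrix $A$ with $\operatorname{cond}(A)\le\kappa$ satisfies $\operatorname{cond}(P^{-1}A)\ge2^{-8b}\kappa/7$ for all $P\in\mathcal P$.*
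2. *Let $N=\lfloor\sqrt{2^{-b}\kappa}\rfloor\ge8$ and $d\ge4N^3$. Suppose an algorithm is told the eigenvalues and diagonal of $A$, and a matrix $\hat A$ with $\|\hat A-A\|\le2^{-b}\|A\|$. To halve the error on all such quadratics with $\operatorname{cond}(A)\le\kappa$, it needs more than $N/8-1$ gradients.*

Algorithm 1 avoids these limits through the following property. If steep coordinates are described by their gradient and flat coordinates by their position, then the stored matrix predicts the remaining quantities accurately. This holds at every cutoff.

**Lemma 3.** *Let $f\in\mathcal F(\Lambda,\epsilon)$, with $\Lambda$ diagonal and $\epsilon\le1/10$. Then $f$ is strongly convex. For $\tau>0$, let $\mathcal I=\{i:\lambda_i>\tau\}$ and let $\mathcal J$ be its complement. For any $x,y$, put $\Delta=x-y$, $\Gamma=\nabla f(x)-\nabla f(y)$, and*
$$v=(\Gamma_{\mathcal I}/\tau,\ \Delta_{\mathcal J}),\qquad w=\big(\Delta_{\mathcal I}-\Lambda_{\mathcal I}^{-1}\Gamma_{\mathcal I},\ (\Lambda_{\mathcal J}\Delta_{\mathcal J}-\Gamma_{\mathcal J})/\tau\big).$$
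*Then $\|w\|\le5\epsilon\|v\|$.*

As a result, doubling the cycle length lowers the cutoff by a factor of order $1/\epsilon$.

**Theorem 1.** *Let $b\ge5$, $\operatorname{cond}(B)\le\kappa$ and $f\in\mathcal F(B,2^{-b})$. One run of Algorithm 1 multiplies $\|x-x^*\|$ by at most $0.79$. Three runs halve the error, using at most*
$$6\,\kappa^{1/(b-4)}$$
*gradients.*

**Theorem 2.** *Let $b\ge5$, $\kappa\ge1$ and $d\ge32\kappa^{3/(b+3)}$. There is a PD matrix $B$ with $\operatorname{cond}(B)\le\kappa$ such that every randomized algorithm that halves the error on all quadratics in $\mathcal F(B,2^{-b})$ needs at least*
$$\tfrac12\,\kappa^{1/(b+3)}-1$$
*gradients.*

For $b\ge7$, Theorem 1 has a smaller exponent than accelerated gradient descent. By Theorem 2, momentum, adaptivity and extra memory are together worth at most seven bits of accuracy in that exponent.

We next turn to the state of Section 3.3.

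**Theorem 3.** *Let $I/\kappa\preceq A\preceq I$, let $m$ be as in (1), and assume $d\ge m$. The state of Section 3.3 can be stored in $O(bd^2)$ bits. With a suitable $q$, running $\mathcal W_M$ a total of $m$ times halves the error using at most*

1. *$m\,16^m$ gradients, for every quadratic with Hessian $A$;*
2. *$m\,(C\chi\log(2\chi\kappa))^{2m}$ gradients, for every $C^2$ function with $A/\chi\preceq\nabla^2f\preceq A$, where $C$ is an absolute constant.*

For constant $b$ and $\chi$, both bounds are $\kappa^{o(1)}$.

To compare all ways of distributing precision over blocks, we use the following model. The Hessian is $A=L\Lambda L^{\mathsf T}$. The diagonal matrix $\Lambda$ is known and has nonincreasing entries in $[1/\kappa,1]$. The factor $L$ is unit lower triangular with $\|L-I\|\le1/2$, so a coarse basis is supplied for free.

Write $d=Pg$. A *tiled format* divides $L$ into $P^2$ tiles of size $g\times g$ and assigns each a nonnegative integer precision, which may depend on $\Lambda$. The algorithm receives $\hat L$ with the following guarantee. For every $k$, the part of $L-\hat L$ supported on tiles of precision at least $k$ has norm at most $2^{-k}$. Unbiased rounding achieves this with grid spacing of order $2^{-k}/\sqrt d$ on tiles of precision $k$.

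**Theorem 4.** *Let $m$ be as in (1), and let $P,g\ge2^m$.*

1. *For every $\Lambda$, some tiled format of average precision $O(b)$ allows the error to be halved with $m\,16^m$ gradients.*
2. *For some $\Lambda$, every tiled format of average precision at most $b$ and every randomized algorithm need at least $\frac14\,2^{\sqrt{\log_2\kappa/b}/46}-1$ gradients to halve the error.*

Appendix A proves the lemmas and upper bounds, and Appendix B proves the lower bounds.

## 5 Related Work

**Quantized second-order optimizers.** Eigenvector quantization with orthogonal rectification is due to Wang et al. [17]. They prove perturbation bounds, and a regret bound containing the accumulated quantization error. Li et al. [14] quantize Cholesky factors with error feedback, and prove nonconvex convergence when the preconditioner has bounded eigenvalues. Neither work relates the bit budget to the exponent of $\kappa$.

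**Low-precision linear solvers.** Analyses of mixed-precision iterative refinement, such as [6], require the condition number to be bounded in terms of the precisions used. Our bounds hold for arbitrarily large $\kappa$ at a fixed storage precision. Block Krylov methods [10, 16], lifting methods [12] and recursive sketched preconditioners [8] reduce other costs of solving linear systems. We know of no earlier dimension-free $\kappa^{o(1)}$ query bound with $O(1)$ stored bits per entry.

**Recursive schedules.** The closest optimization result is Big-Step-Little-Step, by Kelner et al. [13]. It interleaves step sizes for sums of unknown, exactly non-interacting functions with condition numbers $\kappa_i$. Its accelerated form needs $\prod_i\sqrt{\kappa_i}$ gradients up to logarithmic factors, so its gain comes from gaps between scales. We use the same idea of repairing steep directions after a long step. Our setting has an approximately known basis, interactions between all scales, and no gaps. Recursive doubling also underlies the silver stepsize schedule [1].

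**Elimination and lower bounds.** Algorithm 2 is a W-cycle on Schur complements, in the tradition of algebraic multilevel methods [2]. Blanchard, Zhang and Jaillet [4] use nested partial minimization to trade memory for queries in nonsmooth optimization, at a dimension-dependent cost. Our lower bounds combine tridiagonal hard instances [15], random rotations [18] and cyclic reduction [5]. The proof of Lemma 3 uses Minty's parametrization of a monotone graph [7].

## 6 Conclusions, Limitations, and Broader Impact

Eigenvectors of accuracy $2^{-b}$ support a gradient complexity of $\kappa^{1/(b\pm O(1))}$, and a cutoff schedule attains it. Moving precision to the pivots makes the complexity subpolynomial at a constant number of bits per entry.

**Limitations.** The results concern strongly convex functions, exact gradients and a state that approximates the Hessian. They do not count the cost of constructing that state, and they do not analyze Shampoo's stochastic second-moment matrices. The constants give no improvement at four physical bits, and we report no experiments. Theorems 2 and 4 apply to algorithms that rely on the stated error guarantees. We do not claim optimality over arbitrary encodings, such as those that exploit exact integer arithmetic.

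**Broader Impact.** The results suggest designing a quantizer together with the schedule that applies it. A state that is poor as a fixed preconditioner may still support fast optimization.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Let $E=\tilde X-X$. For unit vectors $u,v$, Hoeffding's inequality gives $\Pr[u^{\mathsf T}Ev>\delta/2]\le e^{-8k}$. The unit sphere has a $1/4$-net of size at most $9^k$, and $\|E\|$ is at most twice the maximum of $u^{\mathsf T}Ev$ over this net. The failure probability is therefore at most $81^ke^{-8k}<1/2$.

Since $\|X\|_F\le\sqrt k$, the stored integers have mean absolute value at most $4/\delta+1$. Encode the sign and the lowest $\lceil\log_2(4/\delta)\rceil$ bits directly, and the remaining quotient in unary. The quotients have mean at most $2$, which gives the bit count.

If $X$ is orthogonal, the singular values of $\tilde X$ lie in $[1-\delta,1+\delta]$. Hence $\|V-\tilde X\|\le\delta$. ∎

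### A.2 Proof of Lemma 2

Let $H=Z\Lambda Z^{\mathsf T}$. Fix $\tau>0$ and a vector $\zeta$, and put $x=\tau(H+\tau I)^{-1}\zeta$ and $y=Hx/\tau$. Then $x+y=\zeta$ and $\langle x,y\rangle\ge0$, so $\|x\|^2+\|y\|^2\le\|\zeta\|^2$. Since $\Lambda Z^{\mathsf T}x=\tau Z^{-1}y$,
$$x-\tau(\Lambda+\tau I)^{-1}\zeta=(\Lambda+\tau I)^{-1}\big[\Lambda(I-Z^{\mathsf T})x+\tau(Z^{-1}-I)y\big].$$
Each coordinate on the right is a convex combination of the corresponding coordinates of $(I-Z^{\mathsf T})x$ and $(Z^{-1}-I)y$. Its squared norm is thus at most the sum of their squared norms, which proves the first claim. For the second, take $Z=V^{\mathsf T}U$. ∎

### A.3 Proof of Lemma 3

Taking $\tau=\lambda_{\min}$ in the definition of DE gives $\nabla^2f\succeq\frac{1-2\epsilon}{1+2\epsilon}\lambda_{\min}I$.

Now fix any $\tau>0$. The map $x\mapsto x+\nabla f(x)/\tau$ is a $C^1$ bijection of $\mathbb R^d$. Its inverse has Jacobian $\tau(\nabla^2f+\tau I)^{-1}$, which is everywhere within $\epsilon$ of $\tau(\Lambda+\tau I)^{-1}$. Integrate this Jacobian along the segment between the images of $y$ and $x$. With $\zeta=\Delta+\Gamma/\tau$, we obtain
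$$\|(\Lambda+\tau I)^{-1}(\Lambda\Delta-\Gamma)\|=\|\Delta-\tau(\Lambda+\tau I)^{-1}\zeta\|\le\epsilon\|\zeta\|.$$
Since $w_i=(\lambda_i\Delta_i-\Gamma_i)/\max\{\lambda_i,\tau\}$, it follows that $\|w\|\le2\epsilon\|\zeta\|$. Moreover,
$$\zeta_i=(1+\tau/\lambda_i)v_i+w_i\quad(i\in\mathcal I),\qquad\zeta_i=(1+\lambda_i/\tau)v_i-w_i\quad(i\in\mathcal J).$$
Thus $\|\zeta\|\le2\|v\|+\|w\|$, and $\|w\|\le\frac{4\epsilon}{1-2\epsilon}\|v\|\le5\epsilon\|v\|$. ∎

### A.4 Proof of Theorem 1

Use the columns of $V$ as coordinates, so that $B=\Lambda$. Put $\sigma=5\cdot2^{-b}\le5/32$ and $s=\sigma R=5/16$. Let $\mathcal I_j=\{i:\lambda_i>\tau_j\}$. Then $\mathcal I_0$ is empty and $\mathcal I_M$ contains every index.

Let $\mathcal C_j$ denote the first $2^j-1$ updates. It consists of $\mathcal C_{j-1}$, one update with cutoff $\tau_j$, and $\mathcal C_{j-1}$ again. It changes only the coordinates in $\mathcal I_j$. Let $\pi_jx$ be the point obtained from $x$ by minimizing $f$ over those coordinates. We prove by induction that, for every $x$,
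$$\|\nabla_{\mathcal I_j}f(\mathcal C_jx)\|\le0.68\,\tau_j\,\|x-\pi_jx\|.\tag{3}$$
The case $j=0$ is trivial.

Fix $j\ge1$ and $x$. Write $\tau=\tau_{j-1}$, $\mathcal I=\mathcal I_{j-1}$, $\mathcal K=\mathcal I_j\setminus\mathcal I$ and $z=\pi_jx$. All points below agree with $z$ outside $\mathcal I_j$, and $\nabla_{\mathcal I_j}f(z)=0$. For such a point $y$, define
$$v(y)=\big(\nabla_{\mathcal I}f(y)/\tau,\ (y-z)_{\mathcal K}\big),$$
$$w(y)=\big((y-z)_{\mathcal I}-\Lambda_{\mathcal I}^{-1}\nabla_{\mathcal I}f(y),\ [\Lambda_{\mathcal K}(y-z)_{\mathcal K}-\nabla_{\mathcal K}f(y)]/\tau\big).$$
Lemma 3, applied to $y$ and $z$, gives
$$\|w(y)\|\le\sigma\|v(y)\|.\tag{4}$$
At the point $\pi_{j-1}y$, inequality (4) yields $\|(\pi_{j-1}y-z)_{\mathcal I}\|\le\sigma\|(y-z)_{\mathcal K}\|$. The induction hypothesis, with $0.68$ weakened to $1$, therefore gives
$$\|\nabla_{\mathcal I}f(\mathcal C_{j-1}y)\|/\tau\le\|(y-z)_{\mathcal I}\|+\sigma\|(y-z)_{\mathcal K}\|.\tag{5}$$

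*First half.* Let $y=\mathcal C_{j-1}x$ and $w=w(y)$. Since $y_{\mathcal K}=x_{\mathcal K}$, inequality (5) gives $\|v(y)\|\le(1+\sigma)\|x-z\|$. By (4),
$$\|w\|\le\sigma(1+\sigma)\|x-z\|.$$

*Middle update.* Let $y'$ be the next iterate. By the definition of $w$,
$$(y'-z)_{\mathcal I}=w_{\mathcal I},\qquad\Lambda_{\mathcal K}(y'-z)_{\mathcal K}=\tau w_{\mathcal K}.$$
The eigenvalues in $\mathcal K$ exceed $\tau/R$, so $\|(y'-z)_{\mathcal K}\|\le R\|w_{\mathcal K}\|$.

*Second half.* Let $y''=\mathcal C_{j-1}y'$ and $\alpha=\|\nabla_{\mathcal I}f(y'')\|/\tau$. Inequality (5) gives
$$\alpha\le\|w_{\mathcal I}\|+s\|w_{\mathcal K}\|.$$
Since $y''_{\mathcal K}=y'_{\mathcal K}$, inequality (4) at $y''$ gives
$$\|\nabla_{\mathcal K}f(y'')\|/\tau\le\|w_{\mathcal K}\|+\sigma\alpha+s\|w_{\mathcal K}\|.$$
Together these imply
$$\|\nabla_{\mathcal I_j}f(y'')\|/\tau\le(1+2s)\|w\|+\sigma\alpha\le(1+\sigma)(1+2s)\|w\|.$$
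As $\tau=R\tau_j$, the left side of (3) is at most $s(1+2s)(1+\sigma)^2\tau_j\|x-z\|$. The constant is at most $\frac5{16}\cdot\frac{13}8\cdot(\frac{37}{32})^2<0.68$. This proves (3).

Finally, apply Lemma 3 with cutoff $\tau_M$ to $\mathcal C_Mx$ and $x^*=\pi_Mx$:
$$\|\mathcal C_Mx-x^*\|\le(1+\sigma)\|\nabla f(\mathcal C_Mx)\|/\tau_M\le0.79\,\|x-x^*\|.$$
The count follows from $0.79^3<1/2$ and $2^M\le2\kappa^{1/(b-4)}$. ∎

### A.5 Proofs of Theorem 3 and Theorem 4(1)

**Lemma 4.** *Let $f$ be $C^2$ and strongly convex, and let $0<\eta\le1\le\gamma$. Suppose every Hessian $H$ of $f$ satisfies*
$$\eta D_j\preceq H^{(j)}_{jj}\preceq D_j,\qquad H^{(i)}_{jj}\preceq\gamma^{2(j-i)}D_j\quad(i<j).$$
*Put $K=4\gamma/\eta^2$ and $\theta=1/(2K^2)$, and assume $(1-\eta)^q\le\theta/2$. Then $\mathcal W_M$ uses at most $(2q+2)^M$ gradients and multiplies $f(x)-f(x^*)$ by at most $\theta$.*

*Proof.* The query count obeys $T_j=(2q+2)T_{j-1}+q$ with $T_0=0$, which gives the first claim.

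Let $F_j(x_{\ge j})=\min_{x_{<j}}f(x)$. By the implicit function theorem, $F_j$ is $C^2$, and its Hessian is $H^{(j)}$ evaluated at the partial minimizer. Define
$$e_j=\|D_j^{-1/2}\nabla_jF_j(x_{\ge j})\|.$$
Updates of blocks $1,\dots,j-1$ do not change $e_j$. Since $H^{(i)}$ is PD, the hypotheses and Cauchy–Schwarz give
$$\|D_i^{-1/2}H^{(i)}_{ij}D_j^{-1/2}\|\le\gamma^{j-i}\qquad(i<j).\tag{6}$$

*One update.* Let $\bar x_i$ minimize $F_i(\cdot,x_{>i})$. Then $\|D_i^{1/2}(x_i-\bar x_i)\|\le e_i/\eta$ and $\nabla_jF_{i+1}(x_{>i})=\nabla_jF_i(\bar x_i,x_{>i})$. Telescoping over $i<j$ and using (6), we get
$$\|D_j^{-1/2}(\nabla_jf(x)-\nabla_jF_j(x_{\ge j}))\|\le\xi:=\eta^{-1}\sum_{i<j}\gamma^{j-i}e_i.$$
Integrate the Hessians of $F_j$ and $F_i$ along an update of block $j$. The new errors satisfy
$$e_j'\le(1-\eta)e_j+\xi,\qquad e_i'\le e_i+\gamma^{j-i}(e_j+\xi)\quad(i<j).\tag{7}$$

*One cycle.* We claim that, for every $a\ge0$,
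$$e_i\le K^{j-i}a\ \text{ for all }i\le j\text{ before }\mathcal W_j\quad\Longrightarrow\quad e_i\le\theta K^{i-j}a\ \text{ for all }i\le j\text{ after }\mathcal W_j.$$
This is vacuous for $j=0$. Assume it for $j-1$, and apply it first with $Ka$ and then with $\theta Ka$ in place of $a$. Two runs of $\mathcal W_{j-1}$ thus turn the bounds $e_i\le K^{j-i}a$, for $i<j$, into
$$e_i\le\theta^2K^2K^{i-j}a=\tfrac\theta2K^{i-j}a.\tag{8}$$
Because $\gamma/K=\eta^2/4$, inequality (8) implies $\xi\le\eta\theta a/2$. By (7), the next update keeps $e_j\le a$ and gives $e_i\le3\gamma^{j-i}a\le K^{j-i}a$ for $i<j$.

Hence (8) holds before each of the $q$ updates and at the end. The final value of $e_j$ is at most $(1-\eta)^qa+\theta a/2\le\theta a$. This proves the claim.

*Function values.* We have $f(x)-f(x^*)=\sum_j(F_j-F_{j+1})$, where $F_{M+1}=f(x^*)$. The $j$-th term lies between $e_j^2/2$ and $e_j^2/(2\eta)$. Apply the claim with $a^2=2(f(x)-f(x^*))$. The new gap is at most
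$$\frac{\theta^2a^2}{2\eta(1-K^{-2})}\le\theta\,(f(x)-f(x^*)).\qquad∎$$

**Proof of Theorem 3.** In the stored basis, $A=Z\Lambda Z^{\mathsf T}$ and $A^{-1}=Z\Lambda^{-1}Z^{\mathsf T}$, where $Z=V^{\mathsf T}U$. Since $\|Z-I\|\le1/2$, every principal submatrix of $Z$ has least singular value at least $1/2$.

The principal submatrix of $A$ on blocks $1,\dots,j$ is therefore at least $\mu_jI/(4R)$, and its Schur complement $S_j$ inherits this bound. Likewise, the principal submatrix of $A^{-1}$ on blocks $i,\dots,M$ is at least $I/(4\mu_i)$. That submatrix equals $(A^{(i)})^{-1}$. Thus
$$S_j\succeq\frac{\mu_j}{4R}I,\qquad A^{(i)}\preceq4\mu_iI.\tag{9}$$

Use Lemma 1 to round $S_j$ with spectral error at most $\delta\mu_j/(8R)$. Symmetrize, and add $\delta\mu_jI/(8R)$. By (9), the result satisfies (2) and costs $O(\log(2R))$ bits per entry. The pivots have at most $2d^2/m$ entries in total, and $\log_2(2R)/m\le2b$. The basis $V$ and the description of the blocks cost $O(d^2)$ further bits.

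Schur complements are monotone in the semidefinite order. By (2), (9) and $\mu_i\le R^{j-i}\mu_j$, Lemma 4 applies with
$$\gamma=4R,\qquad\eta=\frac1{(1+\delta)\chi},$$
where $\chi=1$ in part 1.

For $\chi=1$ we have $K\le64R$ and $1-\eta\le\delta\le\theta/2$. So $q=1$ suffices, and a cycle uses at most $4^{2m}$ gradients. In general, $q=\lceil\eta^{-1}\ln(4K^2)\rceil=O(\chi\log(2\chi\kappa))$ suffices.

In both cases $\theta\le1/(512R\chi)$. After $m$ cycles the function gap has been multiplied by at most $1/(512\chi\kappa)$. All Hessians lie between $I/(\chi\kappa)$ and $I$, so the error has been halved. ∎

**Proof of Theorem 4(1).** Form the blocks of Section 3.3 from $\Lambda$. Here $A^{(i)}=L_{\ge i,\ge i}\Lambda_{\ge i}L_{\ge i,\ge i}^{\mathsf T}$ and $S_j=L_{jj}\Lambda_jL_{jj}^{\mathsf T}$, so (9) holds.

Give precision $k=\lceil\log_2(32R/\delta)\rceil$ to the tiles meeting a diagonal block, and precision zero to the others. Since $g\le d/m$, the selected tiles form an $O(1/m)$ fraction of all tiles. The average precision is therefore $O(b)$. Moreover,
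$$\|\hat L_{jj}\Lambda_j\hat L_{jj}^{\mathsf T}-S_j\|\le4\mu_j2^{-k}\le\delta\mu_j/(8R).$$
The preceding proof now applies with $\chi=1$. Its factor $1/(512\kappa)$ suffices because $\operatorname{cond}(A)\le9\kappa$. ∎

## Appendix B. Proofs of the Lower Bounds

In this appendix $e_v$ denotes a standard basis vector, and the initial point is zero.

### B.1 Hiding a Tridiagonal Matrix

Let $N\ge4$, let $A_0$ be PD and tridiagonal of order $N-1$, and put $h=A_0^{-1}e_1$. Let $Q_1,\dots,Q_{N-2}$ be independent Haar orthogonal matrices of order $g$. Define
$$O_1=I,\qquad O_{v+1}=Q_vO_v,\qquad O=\operatorname{Diag}(O_v),\qquad H=O(A_0\otimes I_g)O^{\mathsf T}.$$
Fix a unit vector $u_1\in\mathbb R^g$, and let $f(x)=\frac12x^{\mathsf T}Hx-\langle e_1\otimes u_1,x\rangle$. Its minimizer has blocks $x_v^*=h_vu_v$, where $u_v=O_vu_1$. In particular $\|x^*\|=\|h\|$.

**Lemma 5.** *If $g\ge4N^2$, every algorithm making $T\le N/2-1$ gradient queries satisfies*
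$$\mathbb E\|\hat x-x^*\|^2\ge\frac{11}{12}\sum_{v\ge T+2}h_v^2,$$
*even if it knows $A_0$ and $u_1$.*

*Proof.* The diagonal blocks of $H$ are known, and block $(v+1,v)$ is a known multiple of $Q_v$. A query $x$ can therefore be answered from the vectors $Q_vx_v$ and $Q_v^{\mathsf T}x_{v+1}$. In round $t$, reveal all these vectors and also the whole of $Q_t$. Let $\mathcal G_t$ contain this information through round $t$, together with the algorithm's random seed. It determines $u_{t+1}$.

For $v>t$, let $E_{v,t}$ be the span of the vectors to which $Q_v$ has been applied and the answers returned for $Q_v^{\mathsf T}$. Its dimension is at most $2t$, and $Q_v$ is known on it. Each query is determined by the preceding history and conditions each $Q_v$ separately. By induction and Haar invariance, the matrices $Q_v$ with $v>t$ remain independent given $\mathcal G_t$. Each is a uniformly random isometry from $E_{v,t}^\perp$ onto $(Q_vE_{v,t})^\perp$.

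Let $\alpha_t$ be the norm of the projection of $u_{t+1}$ onto $E_{t+1,t}$, so that $\alpha_0=0$. Given $\mathcal G_t$, the vector $u_{t+2}=Q_{t+1}u_{t+1}$ is a known vector of norm $\alpha_t$ plus a centered random vector. The latter is uniform on a sphere of radius at most one, in a space of dimension at least $g-2t$.

The space $E_{t+2,t+1}$ is determined by $\mathcal G_t$ and $Q_{t+2}$, so it is conditionally independent of that random vector. Hence
$$\mathbb E\alpha_{t+1}^2\le\mathbb E\alpha_t^2+\frac{2t+2}{g-2t},\qquad\text{and so}\qquad\mathbb E\alpha_T^2\le\frac{T(T+1)}{g-2T}\le\frac1{12}.$$

For $v\ge T+2$ we have $u_v=Q_{v-1}\cdots Q_{T+1}u_{T+1}$. Conditional independence gives $\|\mathbb E[u_v\mid\mathcal G_T]\|\le\alpha_T$. Every estimate of $h_vu_v$ therefore has conditional mean squared error at least $h_v^2(1-\alpha_T^2)$. Sum over $v$. ∎

If $\sum_{v\ge T+2}h_v^2\ge\|h\|^2/2$, the algorithm thus fails to halve the error for some choice of the $Q_v$. Appending a known diagonal block to $H$ does not change this conclusion.

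### B.2 A Long Path with a Nearly Diagonal Factor

**Lemma 6.** *Let $M\ge2$ and $N=2^M$. Let $s_1,\dots,s_M>0$ have ratios $\rho_j=s_{j+1}/s_j\le\rho\le1/64$. Put $\Lambda_0=\operatorname{Diag}(s_{\ell(v)})_{v=1}^{N-1}$ and $v^\pm=v\pm2^{\ell(v)-1}$. There is a matrix $L_0$ with the following properties.*

1. *Column $v$ of $L_0-I$ is supported on $\{v^-,v^+\}\setminus\{0,N\}$.*
2. *$\|L_0-I\|\le5\rho$. This remains true if any entries of $L_0-I$ are replaced by zero.*
3. *$A_0=L_0\Lambda_0L_0^{\mathsf T}$ is PD and tridiagonal.*
4. *The vector $h=A_0^{-1}e_1$ satisfies $h_{N/2}^2\ge\|h\|^2/2$.*

*Proof.* For $j<k$, put $\beta_{jk}=2^{2+j-k}\rho_{k-1}$. Define column $v$ of $L_0$ as
$$c_v=e_v-\sum_{w\in\{v^-,v^+\}\setminus\{0,N\}}\beta_{\ell(v),\ell(w)}\,e_w.$$
Every $w$ in this sum has a higher level than $v$, and property 1 holds.

At most one such $w$ has level $\ell(v)+1$, so the absolute column sums of $L_0-I$ are at most $3\rho$. Each row has at most two entries from each lower level, so the absolute row sums are at most $8\rho$. The Schur test gives norm at most $\sqrt{24}\rho$, proving property 2.

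We have $A_0=\sum_vs_{\ell(v)}c_vc_v^{\mathsf T}$. An off-diagonal entry can be nonzero only if its indices are the endpoints of a dyadic interval. Consider such an interval of length $2^j\ge2$. Its midpoint has level $j$, one endpoint has level $j+1$, and the other has some level $k\ge j+2$. Only the columns of the midpoint and the first endpoint contribute, and their sum is
$$s_j\beta_{j,j+1}\beta_{jk}-s_{j+1}\beta_{j+1,k}=0,$$
because $\beta_{j,j+1}=2\rho_j$ and $\beta_{jk}=\beta_{j+1,k}/2$. Since $L_0$ is invertible, this proves property 3.

Finally, $(I-L_0)e_{2^j}=2\rho_{j+1}e_{2^{j+1}}$ for $j<M-1$, and $c_{N/2}=e_{N/2}$. The Neumann series gives $L_0^{-1}e_1=\sum_{j=0}^{M-1}2^j(s_{j+1}/s_1)e_{2^j}$. Therefore
$$s_1L_0^{\mathsf T}h=\sum_{j=0}^{M-1}2^je_{2^j}.$$
Coordinate $N/2$ gives $s_1h_{N/2}=N/2$. Taking norms gives $s_1^2\|h\|^2\le\frac43(N/2)^2/(1-5\rho)^2$. Property 4 follows from $\frac34(59/64)^2>\frac12$. ∎

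Apply Section B.1 to this $A_0$. Since $O$ commutes with $\Lambda_0\otimes I_g$,
$$H=Z(\Lambda_0\otimes I_g)Z^{\mathsf T},\qquad Z=O(L_0\otimes I_g)O^{\mathsf T},\qquad\|Z-I\|\le5\rho.\tag{10}$$
By Lemma 5 and property 4, halving the error on this family requires at least $2^{M-1}-1$ gradients.

### B.3 Proof of Theorem 2

Take $\rho=2^{-b-3}$, $s_j=\rho^{j-1}$ and $M=\lfloor\log_2\kappa/(b+3)\rfloor+1$. The claim is vacuous if $M=1$.

Otherwise let $g=4N^2$ and $B=\Lambda_0\otimes I_g$. Since $4N^3\le32\kappa^{3/(b+3)}\le d$, we can pad $B$ and $H$ with an identity block to reach dimension $d$. Then $\operatorname{cond}(B)\le\kappa$, and Lemma 2 and (10) give
$$\operatorname{DE}(H,B)\le\frac{5\rho}{1-5\rho}\le2^{-b}.$$
The number of gradients required is at least $2^{M-1}-1\ge\frac12\kappa^{1/(b+3)}-1$. ∎

### B.4 Proof of Theorem 4(2)

Put $n=\log_2\kappa$ and $M=\lfloor\sqrt{n/b}/46\rfloor$. The claim is vacuous unless $M\ge2$. Set
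$$N=2^M,\qquad k=\frac n{4M},\qquad\rho=2^{-2k},\qquad r=\Big\lfloor\frac P{2M}\Big\rfloor.$$
Then $\rho\le1/64$ and $5\rho\le2^{-k}$. The assumption $P,g\ge2^m$ gives $g\ge4N^2$, $r>2N$ and $P\le4Mr$.

Divide the $P$ tile indices into $2M$ consecutive groups, each of size at least $r$. Let $\Lambda$ equal $\rho^{j-1}$ on group $j$. Its entries lie in $[1/\kappa,1]$.

Fix a format of average precision at most $b$. Join two indices if a tile between them has precision greater than $k$. This graph has at most $bP^2/k$ edges. Call an index *bad* if its degree exceeds $r/8$, and *good* otherwise. The number of bad indices is at most
$$\frac{16bP^2}{kr}\le\frac{1024\,bM^3r}{n}\le\frac{Mr}2.$$
Hence at least $M$ groups contain at least $r/2$ good indices each. Select $M$ of these groups, and let $s_1>\dots>s_M$ be their values in $\Lambda$. Consecutive ratios are at most $\rho$.

Assign the vertices of Lemma 6 to distinct good indices, placing each vertex of level $j$ in the $j$-th selected group. Proceed from level $M$ down to level $1$. When placing $v$, avoid the indices joined to those already assigned to $v^-$ and $v^+$. This excludes at most $r/4$ indices, and fewer than $N/2$ indices of the group are already used. Since $r/2>r/4+N/2$, a choice is always available.

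Let $L$ equal the matrix $Z$ of (10) on the assigned indices and the identity elsewhere. It is unit lower triangular, because higher levels occupy later groups. The matrix $L-I$ vanishes on all tiles of precision greater than $k$. By property 2 of Lemma 6, its restriction to any set of tiles has norm at most $5\rho\le2^{-k}$.

Thus $\hat L=I$ is a valid stored state for every choice of the $Q_v$. The algorithm needs at least $2^{M-1}-1\ge\frac14\,2^{\sqrt{n/b}/46}-1$ gradients. ∎

### B.5 Proof of Proposition 1

(1) Put $\rho=7/\kappa$. For $X\in\mathbb R^{(d/2)\times(d/2)}$, define
$$L_X=\begin{pmatrix}I&0\\X&I\end{pmatrix},\qquad A_X=L_X\begin{pmatrix}I&0\\0&\rho I\end{pmatrix}L_X^{\mathsf T}.$$
If $\|X\|\le1$, then $\|L_X^{\pm1}\|\le(1+\sqrt5)/2$, so $\operatorname{cond}(A_X)\le\kappa$. Let
$$K=\max_{\|X\|\le1}\ \min_{P\in\mathcal P}\operatorname{cond}(P^{-1}A_X).$$
If one $P$ achieves condition number at most $K$ for both $X$ and $Y$, then $\operatorname{cond}(A_X^{-1}A_Y)\le K^2$. The matrix $A_X^{-1}A_Y$ is similar to $GG^{\mathsf T}$, where $G=L_{(Y-X)/\sqrt\rho}$. Both $G$ and $G^{-1}$ have norm at least $\|Y-X\|/\sqrt\rho$. Hence $\|Y-X\|\le\sqrt{K\rho}$.

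The unit ball of a normed space of dimension $d^2/4$ is therefore covered by at most $2^{bd^2}$ balls of radius $\sqrt{K\rho}$. Comparing volumes gives $K\rho\ge2^{-8b}$.

(2) Apply Section B.1 to $A_0=\operatorname{tridiag}(-1,2,-1)$, with $g=4N^2$. Its eigenvalues lie in $[4/N^2,4]$, and $h_v=1-v/N$. Since $\|h\|^2\ge N/4$, the coordinates $v\ge T+2$ carry at least half of $\|h\|^2$ whenever $T+1\le N/8$.

Let $A=I\oplus2^{-b-2}H$, and let $\hat A$ be its diagonal part. Then $\operatorname{cond}(A)\le\kappa$ and $\|A-\hat A\|\le2^{-b}\|A\|$. Neither $\hat A$ nor the eigenvalues of $A$ depend on the $Q_v$. Lemma 5 completes the proof. ∎
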